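\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lt}{L_{\mathrm{tree}}}
\newcommand{\Ln}{L_{\mathrm{na}}}
\newcommand{\Lp}{L_{\mathrm{pilot}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}

\title{The Pareto Boundary of Crowdsourcing, for Every Skill Graphon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shah and Yu asked for the optimal trade-off between accuracy and queries per task in crowdsourcing, and for the skill matrices on which majority voting can be beaten. The answer also depends on the \emph{load}, the number of tasks that one worker can be given. We determine this three-way trade-off up to constant factors for every skill graphon with accuracies at least $1/2$ and bounded away from $1$, as the number of tasks grows. No rank, block, monotonicity or smoothness assumption is made. The optimal budget is a formula in the $K_{2,k}$ densities of the graphon that results when each worker is seen only through a short quiz. It is attained without knowledge of the graphon. The formula covers locally tree-like designs and, with an optimized quiz, all designs that are fixed after a small pilot.

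We then derive a spectral invariant. The rank-one guarantee of Karger, Oh and Shah extends, up to a logarithm, to balanced graphons of any rank, with collective quality $(\sum_k s_k^4)^{1/2}$, where the $s_k$ are the singular values. We also find the minimax trade-off at every rank $d\ge2$, up to a logarithmic factor in the load.
\end{abstract}

\section{Introduction}

\noindent{\bf Crowdsourcing: background.}
A requester who buys labels from a crowd has two limited resources: the number of answers per task, and the number of tasks that a worker will complete before leaving. The second is what makes it possible to improve on a majority vote. A worker who is seen once is anonymous, while a worker who is seen often can be weighted by what she appears to know. When tasks call for different kinds of expertise, the right weights vary from task to task, and neither the kind of a task nor the expertise of a worker is observed.

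\medskip\noindent{\bf Crowdsourcing: formally.}
There are $T$ tasks with unknown labels $a_i\in\{-1,1\}$. If task $i$ is given to worker $j$, the answer $M_{ij}$ is $a_i$ with probability $F_{ij}$ and $-a_i$ otherwise. The answers are independent given $F$. The requester chooses a set $\cE$ of pairs to query and then estimates the labels. Shah and Yu \cite{SY} set the goal of reaching the Pareto boundary between the error and $|\cE|/T$. They also asked for which $F$ the answers to other tasks help to label a given task.

\medskip\noindent{\bf Crowdsourcing: prior work.}
In the Dawid--Skene model \cite{DS}, $F_{ij}$ depends only on $j$. This case is well understood \cite{KOS,GLZ,OOSY}. Task difficulties are added in \cite{KO}, and a common ordering of the workers is assumed in \cite{SBW}. Shah and Yu beat majority voting in a model with $d$ types, in which a worker is informative only on tasks of her own type.

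Kim, Lee and Chung \cite{KC,KLC} allow a general $d\times d$ table of accuracies in $[1/2,1]$. Their lower bound is the one for an oracle that knows $F$. With unknown task types they match it, in one regime up to a logarithm, when the table has one diagonal and one off-diagonal value. Mandal, Kong, Katselis and Srikant \cite{MKKS} treat two task types and arbitrary workers. Each of these results concerns a structured family of matrices.

\medskip\noindent{\bf Crowdsourcing: our contribution.}
We answer both questions, up to constants, when $F\ge1/2$ is sampled from an arbitrary graphon. Give a worker a quiz of $r$ solved tasks, and replace her skills by their conditional expectations. This defines a new graphon. Let $t_k(S)$ be the density of the complete bipartite graph $K_{2,k}$ in it, with the two task vertices drawn from a set $S$ of task types. Theorem \ref{thm:main} shows that the number of queries per task needed for error $\alpha$ at load $r$ is
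\[
\sup_{|S|\ge\alpha}\ \inf_{k\ge \ln(e|S|/\alpha)}\ \frac{k}{t_k(S)^{1/k}},
\]
up to constant factors in the budget, the error and the load. Majority voting corresponds to the empty quiz. The formula therefore says when majority voting can be beaten, and by how much.

\medskip\noindent{\bf Graphon spectra: prior work.}
For the Dawid--Skene model, Karger, Oh and Shah \cite{KOS} showed that a budget of order $(1/q+1/(rq^2))\ln(1/\alpha)$ suffices. Here $q=\E(2F_{ij}-1)^2$ is the collective quality of the crowd, which is the square of the only singular value. For graphon estimation, Shah and Yu proposed an invariant based on the smallest nonzero eigenvalue.

\medskip\noindent{\bf Graphon spectra: our contribution.}
For labeling, small eigenvalues are no obstacle, and their contributions add up. Theorem \ref{thm:c4} extends the bound of \cite{KOS}, up to a logarithm, to graphons of any rank in which every task lies on its share of the four-cycles. The role of $q$ is played by $(\sum_k s_k^4)^{1/2}$. Theorem \ref{thm:rank} gives the minimax trade-off at rank $d$ with no such condition. At constant error, the budget is about $\min\{1/q^2,\ \sqrt d/q+d/(rq^2)\}$.

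\medskip\noindent{\bf Tools and scope.}
Scoring workers on solved tasks is a standard device \cite{HJV}. Our lower bound combines Ingster's second moment method \cite{IS,ABDL} with Borell's reverse hypercontractivity \cite{Borell,MORSS}, which is used for converse theorems in \cite{LvHV}. Our upper bound uses the equilibrium measures of potential theory \cite{Landkof} and a betting supermartingale in the manner of Ville \cite{Ville}.

The results are statistical. Our schemes need a number of tasks at least exponential in the budget times the load. We do not treat workers who are worse than random, or fully adaptive designs.

\section{Metrics, Models and Baselines}

\subsection{Metrics}

A \emph{scheme} specifies, for every $T$, a rule for choosing $\cE$ and an estimator $\hat a$. The supply of workers is unlimited. The \emph{risk} of the scheme is
\[
\limsup_{T\to\infty}\ \max_{a\in\{-1,1\}^T}\ \E\Big[\tfrac1T\textstyle\sum_{i}\Ind(\hat a_i\ne a_i)\Big].
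\]
The scheme has \emph{budget} $L$ if $|\cE|\le LT$ for all large $T$. It has \emph{load} $r\in\{1,2,\dots,\infty\}$ if no worker receives more than $r$ tasks. We consider three classes of schemes.
\begin{itemize}
\item A scheme is \emph{non-adaptive} if $\cE$ is chosen before any answer is seen.
\item It is \emph{tree-like} if it is non-adaptive and the expected number of tasks on a four-cycle of $\cE$ is $o(T)$. The random regular designs of \cite{KOS} are tree-like.
\item It is \emph{piloted} if it makes $o(T)$ queries in any adaptive manner, and then fixes all remaining queries at once and gives them to new workers.
\end{itemize}
We write $\Lt(\alpha,r)\ge\Ln(\alpha,r)\ge\Lp(\alpha,r)$ for the infimum of the budgets of schemes with load $r$ and risk at most $\alpha$ in the respective classes. In these infima the scheme may depend on the model.

\subsection{Models}

\begin{model}[Skill graphon]
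Let $f:[0,1]^2\to[0,1]$ be measurable. Tasks and workers have hidden types $x_i$ and $y_j$, independent and uniform on $[0,1]$, and $F_{ij}=(1+f(x_i,y_j))/2$. Put $\gamma_x=\int f(x,y)\,dy$.
\end{model}

Since $L^1$ is separable, we may change $f$ on a null set of rows so that the following holds. For all $x$ and $\delta>0$, the set of $x'$ with $\|f(x,\cdot)-f(x',\cdot)\|_1<\delta$ has positive measure. We assume this throughout.

\begin{model}[Quizzed worker]
A \emph{quiz law} of length $r$ is a distribution $\Pi$ on $[0,1]^r$. Draw $\xi\sim\Pi$ and an independent worker type $y$. Given these, draw independent marks $Z_1,\dots,Z_r\in\{-1,1\}$ with means $f(\xi_t,y)$, where $+1$ stands for a correct answer. The worker's \emph{record} is $w=(\xi,Z)$. Define
\[
f_\Pi(x,w)=\E[f(x,y)\mid w],\qquad H_\Pi(x,x')=\E\big[f_\Pi(x,w)f_\Pi(x',w)\big].
\]
When $\Pi$ is uniform we write $f_r$ and $H_r$. Thus $H_0(x,x')=\gamma_x\gamma_{x'}$. We also set $H_\infty(x,x')=\int f(x,y)f(x',y)\,dy$, which corresponds to the record $w=y$.
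\end{model}

All these kernels are Gram kernels with values in $[0,1]$. For a set $S\subset[0,1]$ of measure $|S|>0$, let $\E_S$ denote the average over independent uniform $x,x'\in S$. Put $\|H\|_{k,S}=(\E_SH^k)^{1/k}$. Then $\E_SH_\Pi^k$ is the $K_{2,k}$ density of $f_\Pi$ with tasks restricted to $S$. With $k$ ranging over integers, define
\begin{equation}\label{eq:Q}
Q(H,\alpha)=\sup_{|S|\ge\alpha}\ \inf_{k\ge\ln(e|S|/\alpha)}\frac{k}{\|H\|_{k,S}},
\qquad
\Phi(H,\lambda)=\sup_{|S|>0}\frac{|S|}{\E_S\,e^{\lambda H}}.
\end{equation}
Note that $Q\ge1$, that $\Phi\ge e^{-\lambda}$, and that $\Phi$ is nonincreasing in $\lambda$. The two functions are inverse to each other up to constants.

\begin{lemma}\label{lem:inverse}
If $\lambda>eQ(H,\alpha)$, then $\Phi(H,\lambda)\le\alpha$. If $\lambda<Q(H,\alpha)/(2e)$, then $\Phi(H,\lambda)\ge\alpha/3$.
\end{lemma}

\begin{proof}
In the first case, every $S$ with $|S|\ge\alpha$ has an admissible $k$ with $\lambda\|H\|_{k,S}>ek$. Hence $\E_Se^{\lambda H}\ge(ek)^k/k!\ge e^k\ge|S|/\alpha$. Smaller sets contribute at most $\alpha$ to $\Phi$.

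In the second case, some $S$ with $|S|\ge\alpha$ satisfies $\lambda\|H\|_{k,S}\le k/(2e)$ for all $k\ge k_0=\lceil\ln(e|S|/\alpha)\rceil$. The norms increase with $k$, so
\[
\E_Se^{\lambda H}\le\sum_{k\ge0}\frac1{k!}\Big(\frac{\max(k,k_0)}{2e}\Big)^k\le e^{k_0/(2e)}+\sum_{k\ge1}2^{-k}\le\frac{3|S|}{\alpha}.\qedhere
\]
\end{proof}

\subsection{Baselines for Performance}

\noindent{\bf Majority voting.}
If workers have no records, the answers to a task of type $x$ and label $a$ are independent with mean $a\gamma_x$. Majority voting is then the Bayes rule for every $x$. By Propositions \ref{prop:upper} and \ref{prop:lower} below, its budget is $Q(H_0,\alpha)$, up to constants as in Theorem \ref{thm:main}.

\medskip\noindent{\bf Maximum likelihood oracle.}
An oracle that knows $F$ and sees $L$ answers errs with probability at most $\int e^{-LH_\infty(x,x)/2}dx$, by the Bhattacharyya bound. This uses only the diagonal of $H_\infty$. In \eqref{eq:Q}, the off-diagonal values account for not knowing the task, and the passage from $H_\infty$ to $H_r$ accounts for not knowing the worker.

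\section{Result I: The Pareto Boundary}

The theorem comes first, then the algorithm and the proof.

\begin{theorem}\label{thm:main}
Let $f$ be any skill graphon, $\alpha\in(0,1)$ and $r\in\{1,2,\dots,\infty\}$. Consider either of the following cases.
\begin{itemize}
\item[(a)] $L^*=\Lt$ and $Q=Q(H_r,\alpha)$.
\item[(b)] $L^*=\Lp$ and $Q=\inf_\Pi Q(H_\Pi,\alpha)$, where $\Pi$ ranges over quiz laws of length $r$. For $r=\infty$, take $Q=Q(H_\infty,\alpha)$.
\end{itemize}
Then
\[
L^*(12\alpha,\,2r)\le360\,Q,
\]
and this is achieved by a scheme that depends only on its budget and its load. If $f\le\rho$ for some $\rho\in[3/5,1)$, then also
\[
L^*(\alpha/25,\,r)\ge\frac{1-\rho^2}{22}\,Q .
\]
\end{theorem}

Up to these constants, the largest possible saving over majority voting is the ratio $Q(H_0,\alpha)/Q$. For $r=\infty$ the two cases agree. They then cover all non-adaptive schemes, and the formula involves only the $K_{2,k}$ densities of $f$ itself.

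For example, in the $d$-type model of \cite{SY} we have $f=\mu$ when the types match and $f=0$ otherwise. Then $\|H_\infty\|_{k,S}\ge(\mu^2/d)\,d^{-1/k}$, with equality for $S=[0,1]$. So $Q(H_\infty,\alpha)$ has order $(d/\mu^2)\ln(ed/\alpha)$. This is the rate obtained in \cite{SY}, and its extra term $\ln d$ over the oracle is necessary for piloted schemes.

\medskip\noindent{\bf Quiz Algorithm.}
The parameters are an integer $n$ divisible by $7$ and a finite $r$. Let $m=\lfloor T^{1/3}\rfloor$.
\begin{itemize}
\item Stage 1: Assigning the tasks.
\begin{itemize}
\item[$\circ$] Set aside a \emph{library} of $nr$ tasks, and split it into $n$ quizzes of $r$ tasks each.
\item[$\circ$] Set aside $m$ \emph{training} tasks. Give each one to $n$ new workers, the $j$th of whom also takes quiz $j$. Give it also to $m$ further new workers. Their majority vote, with ties broken by a coin, is its \emph{provisional label}.
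\item[$\circ$] Arrange the remaining tasks in copies of the grid $[r]^n$, leaving out fewer than $r^n$. Give each line in direction $j$ to a new worker, who also takes quiz $j$.
\end{itemize}
\item Stage 2: Estimating the labels.
\begin{itemize}
\item[$\circ$] The \emph{view} of a training or grid task consists of the answers to it from its $n$ quizzed workers, together with their $nr$ quiz answers.
\item[$\circ$] Call a function from views to $\{-1,1\}$ \emph{odd} if it changes sign when the $n$ answers to the task are negated. Choose an odd function that agrees with the most provisional labels.
\item[$\circ$] Apply this function to every grid task, and guess the other labels.
\end{itemize}
\end{itemize}
This scheme has load $2r$ and budget $2n+1$. It is tree-like, because two workers of a grid task have no other task in common.

\medskip\noindent{\bf The single-task experiment.}
Both bounds reduce to the following experiment. A task has a uniform type $x$ and a label $a$. It is shown to $n$ workers, whose records $w_1,\dots,w_n$ are independent of each other and of $(x,a)$. Given all of these, the answers $M_1,\dots,M_n$ are independent with means $a\,g_j(x,w_j)$, for known functions $g_j$ with values in $[0,1]$. A rule sees the records and the answers. Put
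\[
H^{(j)}(x,x')=\E[g_j(x,w_j)g_j(x',w_j)],\qquad H=\tfrac1n\textstyle\sum_jH^{(j)}.
\]

\begin{proposition}\label{prop:upper}
Suppose that $7$ divides $n$, that the records are identically distributed, and that $g_j=g$ for all $j$. Then some odd rule has error at most $12\,\Phi(H,n/63)$ for either label.
\end{proposition}

\begin{proposition}\label{prop:lower}
Suppose that $g_j\le\rho$ for all $j$, where $\rho\in[3/5,1)$, and that $a$ is uniform and independent of $x$. For every rule and every $S$,
\[
\Prob(\hat a\ne a,\ x\in S)\ge\frac{|S|}{4\,\E_S\exp\big(2nH/(1-\rho^2)\big)}.
\]
\end{proposition}

\noindent{\bf From prediction to labels.}
The first lemma turns any model of the unlabeled answers into a labeling rule. The rule is accurate whenever the model predicts the answers much better than coin tosses do. The model need not be correct.

Let $U>0$ be a density with respect to the uniform law on $\{-1,1\}^n$. Factor it as $U(z)=\prod_j(1+p_jz_j)$, where $p_j=p_j(z_1,\dots,z_{j-1})$ is the conditional mean of $z_j$ under $U$. Let $U_+$ and $U_-$ be the products of the factors with $p_j>0$ and with $p_j<0$. Output the sign of $U_+(M)-U_-(M)$, and output $M_1$ in case of a tie. If $U$ is even, then each $p_j$ is odd, and so is the rule.

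\begin{lemma}\label{lem:predict}
If the $M_j$ are independent and $a\,\E M_j\ge0$ for all $j$, then $\E\big[\Ind(\hat a\ne a)\sqrt{U(M)}\big]\le1$.
\end{lemma}

\begin{proof}
Let $a=1$; the other case is symmetric. A factor with $p_j<0$ has conditional mean at most $1$ given the earlier answers, so $\E U_-(M)\le1$. An error implies $U_-\ge U_+$, and hence $U_-\ge\sqrt U$.
\end{proof}

\noindent{\bf From polynomials to prediction.}
We next need a density that is rarely small on real answers. For a multilinear polynomial $G(u)=\sum_{J\subset[n]}G_J\prod_{j\in J}u_j$, define
\[
N_G(z)=\sum_{J\subset[n]}3^{|J|}\big(\partial_JG(z)\big)^2,
\]
where $\partial_J$ differentiates once in each variable of $J$.

\begin{lemma}\label{lem:poly}
The mean of $N_G$ over the uniform cube is $\sum_J4^{|J|}G_J^2$. If $M$ has independent $\pm1$ coordinates with mean vector $\theta$, and $G(\theta)\ne0$, then $\E[1/N_G(M)]\le1/G(\theta)^2$.
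\end{lemma}

\begin{proof}
By Parseval's identity, the mean is $\sum_J3^{|J|}\sum_{I\supset J}G_I^2=\sum_I4^{|I|}G_I^2$.

For the second claim, let $Z$ be a sign with mean $\vartheta$. Let $A,B$ be vectors with $A+\vartheta B\ne0$. We show that
\begin{equation}\label{eq:step}
\E\,\frac1{\|A+ZB\|^2+3\|B\|^2}\le\frac1{\|A+\vartheta B\|^2}.
\end{equation}
Projecting $A$ and $B$ onto the line through $A+\vartheta B$ preserves the right side and does not decrease the left. So we may take them to be scalars. The left side is then
\[
\frac{A^2+4B^2-2\vartheta AB}{A^4+4A^2B^2+16B^4}.
\]
Expanding gives
\begin{align*}
&A^4+4A^2B^2+16B^4-(A+\vartheta B)^2(A^2+4B^2-2\vartheta AB)\\
&\qquad=B^2\big[3(\vartheta A)^2-2(4-\vartheta^2)(\vartheta A)B+4(4-\vartheta^2)B^2\big].
\end{align*}
The bracket is nonnegative because $(4-\vartheta^2)^2\le12(4-\vartheta^2)$. This proves \eqref{eq:step}.

Now let $N_j=\sum_{J\subset[j]}3^{|J|}\big(\partial_JG(M_1,\dots,M_j,\theta_{j+1},\dots,\theta_n)\big)^2$. Given $M_1,\dots,M_{j-1}$, the vector
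\[
\big(3^{|J|/2}\,\partial_JG(M_1,\dots,M_{j-1},u,\theta_{j+1},\dots,\theta_n)\big)_{J\subset[j-1]}
\]
has the form $A+uB$. We have $N_{j-1}=\|A+\theta_jB\|^2$ and $N_j=\|A+M_jB\|^2+3\|B\|^2$. By \eqref{eq:step}, $1/N_j$ is a supermartingale. It starts at $1/G(\theta)^2$ and ends at $1/N_G(M)$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:upper}.}
Split the workers into seven blocks of size $n_0=n/7$. Put $\lambda=n_0/9$ and $\Phi=\Phi(H,\lambda)$. Let $\E_0$ denote expectation when the records have their true law and the answers are fair coins. Let $\E_x$ denote expectation for a task of type $x$ and label $+1$.

\smallskip\emph{Step 1: one block.}
For a nonzero finite measure $\nu$ on task types, define
\[
V_\nu(x)=\int e^{\lambda H(x,x')}d\nu(x'),\qquad
G_w(u)=\int\prod_{j=1}^{n_0}\Big(1+\frac{u_j\,g(x',w_j)}6\Big)d\nu(x'),
\]
and let $N_\nu(w,z)=N_{G_w}(z)$. We claim that
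\begin{equation}\label{eq:block}
\E_0N_\nu\le\iint e^{\lambda H}d\nu\,d\nu,\qquad \E_x[1/N_\nu]\le V_\nu(x)^{-2}.
\end{equation}
By Lemma \ref{lem:poly}, $\E_0N_\nu=\iint(1+H/9)^{n_0}d\nu\,d\nu$, which gives the first bound.

For the second, put $\theta_j=g(x,w_j)$. Lemma \ref{lem:poly} gives $\E_x[1/N_\nu]\le\E\,G_w(\theta)^{-2}$. Let $\nu^x$ be the probability measure $e^{\lambda H(x,\cdot)}\nu/V_\nu(x)$. By Jensen's inequality,
\[
G_w(\theta)^{-2}\le V_\nu(x)^{-2}\int e^{2\lambda H(x,x')}\prod_{j}\Big(1+\frac{g(x,w_j)g(x',w_j)}6\Big)^{-2}d\nu^x(x').
\]
By convexity, $(1+u/6)^{-2}\le1-13u/49\le1-2u/9$ for $u\in[0,1]$. So the product has mean at most $e^{-2\lambda H(x,x')}$, and \eqref{eq:block} follows.

\smallskip\emph{Step 2: choosing the measure.}
Fix a set $S$ and put $t=|S|/(4\Phi)$. We find $\nu$ such that $\iint e^{\lambda H}d\nu\,d\nu\le1$, and $V_\nu\ge\sqrt t$ on at least half of $S$.

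Let $\pi$ be uniform on $S$. Maximize
\[
2t\int\varphi\,d\pi-\iint e^{\lambda H(x,x')}\varphi(x)\varphi(x')\,d\pi(x)\,d\pi(x')
\]
over measurable $\varphi:S\to[0,1]$. The kernel $e^{\lambda H}$ is bounded and positive semidefinite. The objective is therefore concave and continuous on a weakly compact convex subset of $L^2(\pi)$, and a maximizer exists. At the maximizer, almost everywhere, $\varphi=0$ where $V_{\varphi\pi}>t$, and $\varphi=1$ on $S'=\{x\in S:V_{\varphi\pi}(x)<t\}$.

The first property shows that the double integral is at most $t$. Let $b=\pi(S')$, and suppose $b>0$. The second property gives
\[
b^2\,\E_{S'}e^{\lambda H}\le\int_{S'}V_{\varphi\pi}\,d\pi\le tb .
\]
Hence $\Phi\ge|S'|/\E_{S'}e^{\lambda H}\ge b^2|S|/t=4b^2\Phi$, so $b\le1/2$. The measure $\nu=\varphi\pi/\sqrt t$ is as required.

\smallskip\emph{Step 3: layers.}
Put $t_i=2^{-i}/(4\Phi)$, and let $I$ be the first $i\ge0$ with $t_i<1$. Repeating Step 2 gives sets $[0,1]=S_0\supset\dots\supset S_I$ with $|S_i|=2^{-i}$, and measures $\nu_i$ for $i<I$. By \eqref{eq:block}, $\E_0N_{\nu_i}\le1$, and $\E_x[1/N_{\nu_i}]\le1/t_i$ for $x\in S_i\setminus S_{i+1}$.

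Let $N^{(i)}$ be the product of $N_{\nu_i}$ over the seven blocks. Define
\[
N=\sum_{i<I}\frac{N^{(i)}}{2t_i},\qquad \bar N(w,z)=\frac{1+N(w,z)+N(w,-z)}3 .
\]
Since $\sum_{i<I}1/t_i\le2$, we have $\E_0\bar N\le1$. For $x\in S_i\setminus S_{i+1}$ we have $\E_x[1/\bar N]\le6t_i^{-6}$.

Let $c(w)$ be the mean of $\bar N(w,\cdot)$ over the cube. Use the rule of Lemma \ref{lem:predict} with the even density $U=\bar N(w,\cdot)/c(w)$. The rule is odd, so it suffices to consider the label $+1$. The lemma gives $\E_x[\Ind(\hat a\ne1)\sqrt{\bar N}]\le\E\sqrt{c(w)}\le1$. By H\"older's inequality,
\[
\Prob(\hat a\ne1\mid x)\le\big(\E_x[\Ind(\hat a\ne1)\sqrt{\bar N}]\big)^{2/3}\big(\E_x[1/\bar N]\big)^{1/3}\le2t_i^{-2}
\]
on $S_i\setminus S_{i+1}$. This layer has measure $2\Phi t_i$, and $|S_I|<4\Phi$. The total error is at most $4\Phi+\sum_{i<I}4\Phi/t_i\le12\Phi$. \qed

\medskip\noindent{\bf Proof of Proposition \ref{prop:lower}.}
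Let $T_\rho$ be the operator on functions on $\{-1,1\}^n$ that multiplies each monomial of degree $k$ by $\rho^k$. We use the following case of Borell's inequality \cite{Borell,MORSS}. For $h\ge0$, $p=1-\rho^2$ and uniform $z$,
\[
\exp\big(\E_z\ln T_\rho h\big)\ge(\E_zh^p)^{1/p}.
\]

Condition on the records and on $x\in S$. Let $h(z)$ be the average of $\prod_j(1+z_jg_j(x,w_j)/\rho)$ over $x\in S$. Then $h\ge0$ and $\E_zh=1$. Under label $a$, the answers have density $\Lambda(az)$, where $\Lambda=T_\rho h$.

By the Cauchy--Schwarz inequality, the Bayes error $\frac12\E_z\min(\Lambda(z),\Lambda(-z))$ is at least $B^2/4$, where $B=\E_z\sqrt{\Lambda(z)\Lambda(-z)}$. H\"older's inequality gives $1=(\E_zh)^{2-p}\le\E_zh^p\,(\E_zh^2)^{1-p}$. Together with the inequalities of Jensen and Borell, this yields
\[
B^2\ge\exp(2\E_z\ln\Lambda)\ge(\E_zh^2)^{-\tau},\qquad\tau=\frac{2\rho^2}{1-\rho^2}\ge1.
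\]
The mean of $\E_zh^2$ over the records is $\E_S\prod_j(1+H^{(j)}/\rho^2)\le\E_Se^{nH/\rho^2}$. Two more applications of Jensen's inequality give
\[
\E B^2\ge\big(\E_Se^{nH/\rho^2}\big)^{-\tau}\ge\big(\E_Se^{\tau nH/\rho^2}\big)^{-1}.
\]
Multiplying by $|S|/4$ completes the proof. \qed

\medskip\noindent{\bf Proof of Theorem \ref{thm:main}: upper bound.}
Assume $Q<\infty$ and take $n=7(\lfloor9eQ\rfloor+1)$. Then $\lambda=n/63$ exceeds $eQ$, and $2n+1\le360Q$ because $Q\ge1$.

\smallskip\emph{Case (a), $r$ finite.}
Run the Quiz Algorithm, and condition on the types and labels of the library. An odd function has the same error probability on every training task and every grid task, whatever its label. Its disagreements with the provisional labels are independent and identically distributed.

The probability of disagreement differs from the error probability by at most $\int_{\gamma_x>0}e^{-m\gamma_x^2/2}dx=o(1)$. Tasks with $\gamma_x=0$ do not contribute, since both probabilities are $1/2$ for them. There are at most $2^{2^{n(r+1)}}$ odd functions. By Hoeffding's inequality and a union bound, the chosen function has expected error within $o(1)$ of the best one, uniformly over libraries.

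One candidate is the rule of Proposition \ref{prop:upper} for $g=f_r$, with the types and labels of the library built in. After averaging over the library, the $n$ records are independent records of the uniform quiz. The risk is therefore at most $12\Phi(H_r,\lambda)$, which is at most $12\alpha$ by Lemma \ref{lem:inverse}.

\smallskip\emph{Cases (a) and (b), $r=\infty$.}
Use quizzes of length $r'=\lceil\ln\ln T\rceil$. The argument above still applies, because $2^{n(r'+1)}=o(m)$ and $(r')^n=o(T)$. Lemma \ref{lem:quiz} below gives $\|H_\infty-H_{r'}\|_2\to0$. Hence $\E_Se^{\lambda H_{r'}}\to\E_Se^{\lambda H_\infty}$ uniformly over sets with $|S|\ge\alpha$. It follows that $\limsup\Phi(H_{r'},\lambda)\le\alpha$.

\smallskip\emph{Case (b), $r$ finite.}
In the pilot, run the training step on $\lceil\ln T\rceil$ disjoint libraries, each with its own training tasks. Choose the library and odd function with the highest agreement. Then assign the grids using that library. The same union bound shows that the expected error is within $o(1)$ of that of the best pair.

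Choose $\Pi$ with $\lambda>eQ(H_\Pi,\alpha)$. By Proposition \ref{prop:upper} and averaging, there are $n$ fixed quizzes and an odd rule with error at most $12\alpha$. Replace each of their $nr$ types by a type whose row is within $\delta$ in $L^1$. This changes the law of the marks and answers by at most $nr\delta$ in total variation. A random library is this close with positive probability, so one of the candidates is this close with probability tending to $1$. Since $\delta$ is arbitrary, the risk is at most $12\alpha$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{thm:main}: lower bound.}
Draw the labels uniformly. Condition on the design and on the pilot, if there is one. With budget $L$, at least half of the tasks have at most $2L$ workers. Discard the $o(T)$ tasks that lie on a four-cycle in case (a), or that appear in the pilot in case (b). Fix a remaining task $i$ with at most $2L$ workers. Its type, its label and the types of its workers still have their prior law.

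Reveal the types and labels of all other tasks. Workers not assigned to $i$ are now irrelevant. For each worker of $i$, her other tasks form a quiz of length less than $r$. Extend it to length $r$ by independent uniform questions, which can only help. If $r=\infty$, reveal her type instead. This gives the single-task experiment.

For $r=\infty$ its kernel is $H=H_\infty$. For finite $r$ in case (a), the quizzes are disjoint, so the records are independent and $H=H_r$. For finite $r$ in case (b), condition on the quizzes. The records are then independent and $H=H_\Pi$, where $\Pi$ is the empirical law of these quizzes. In every case $Q(H,\alpha)\ge Q$.

By Proposition \ref{prop:lower}, task $i$ is mislabeled with probability at least $\frac14\Phi(H,4L/(1-\rho^2))$. If $L<(1-\rho^2)Q/22$, then $4L/(1-\rho^2)<Q/(2e)$. Lemma \ref{lem:inverse} now shows that the risk is at least $\frac12\cdot\frac14\cdot\frac\alpha3>\frac\alpha{25}$. \qed

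\medskip
The same proof shows that every piloted scheme with budget $L$, at any load, satisfies
\begin{equation}\label{eq:lb}
\text{risk}\ \ge\ \tfrac18\,\Phi\big(H_\infty,\,4L/(1-\rho^2)\big).
\end{equation}

\section{Result II: A Spectral Invariant}

We now relate the boundary to the spectrum of $f$. In this section $\alpha<1/64$ and $\kappa=\ln(1/\alpha)$, the load $r$ is finite, and $c,C$ are positive universal constants.

\medskip\noindent{\bf What a short quiz preserves.}
The next lemma bounds what is lost by seeing the workers only through a quiz. The loss for a task is controlled by its margin $\gamma_x$. So it is small for the tasks on which majority voting does badly.

\begin{lemma}\label{lem:quiz}
For every skill graphon, every $x$ and every $r\ge1$,
\[
\int\big(H_\infty(x,x')-H_r(x,x')\big)^2dx'\le\frac{4\gamma_x^2\ln(1/\gamma_x)}{r},
\]
where the right side is $0$ if $\gamma_x=0$.
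\end{lemma}

\begin{proof}
Write $\gamma=\gamma_x$ and $\varphi=H_\infty(x,\cdot)-H_r(x,\cdot)$, and put $v=\int\varphi^2$. Both kernels lie in $[0,\gamma]$ on this row, so $|\varphi|\le\gamma$. We may assume $\gamma>0$. Define
\[
\hat h(w)=\frac1r\sum_{t=1}^r\varphi(\xi_t)Z_t,\qquad h(y)=\E[\hat h\mid y]=\int\varphi(x')f(x',y)\,dx'.
\]
Conditioning first on $y$ and then on $w$ gives
\[
\int\varphi\,H_\infty(x,\cdot)=\E[f(x,y)h]=\E[f(x,y)\hat h]=\E[f_r(x,w)\hat h].
\]
Also $\int\varphi\,H_r(x,\cdot)=\E[f_r(x,w)h]$. Hence $v=\E[f_r(x,w)(\hat h-h)]$.

The function $\psi=f_r(x,w)/\gamma$ is a probability density bounded by $1/\gamma$. The entropy inequality $\E[\psi X]\le\E[\psi\ln\psi]+\ln\E e^X$ gives, for $u=1/(2\gamma)$,
\[
\frac{ruv}{\gamma}\le\ln\frac1\gamma+\ln\E e^{ru(\hat h-h)}\le\ln\frac1\gamma+ru^2v.
\]
The last step conditions on $y$ and applies $e^z\le1+z+z^2$, valid for $|z|\le1$, to each of the $r$ independent terms. Rearranging gives $rv/(4\gamma^2)\le\ln(1/\gamma)$.
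\end{proof}

We record three further facts. First, $H_\infty-H_r$ is the Gram kernel of the residuals $f(x,y)-f_r(x,w)$, so $\|H_r\|_2\le\|H_\infty\|_2$. Second, Jensen's inequality gives
\begin{equation}\label{eq:mean}
\|H_r\|_{1,S}=\E\big[(\E_Sf_r(x,w))^2\big]\ge(\E_S\gamma_x)^2.
\end{equation}
Third, if $S'\subset S$ and $|S'|\ge|S|/2$, then $\|H\|_{k,S}\ge\frac12\|H\|_{k,S'}$ for $k\ge2$.

\medskip\noindent{\bf Bounds with respect to the singular values.}
Let $s_1,s_2,\dots$ be the singular values of $f$, and define
\[
q_*=\|H_\infty\|_2=\Big(\sum_ks_k^4\Big)^{1/2}.
\]
Thus $q_*^2$ is the density of four-cycles in $f$. Call $f$ \emph{$\beta$-balanced} if $\|H_\infty(x,\cdot)\|_2\ge\beta q_*>0$ for every $x$. One can take $\beta=1$ when all tasks lie on the same density of four-cycles, as in the Dawid--Skene and $d$-type models.

\begin{theorem}\label{thm:c4}
Every $\beta$-balanced skill graphon satisfies
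\[
\Lt(\alpha,2r)\le\frac{C\kappa}{\beta^2}\left(\frac1{q_*}+\frac{\ln(e/(\beta q_*))}{r\,q_*^2}\right).
\]
Conversely, for every $q_*\le1/8$ and every $r$, there is a $1$-balanced skill graphon with this value of $q_*$ and with $\Ln(\alpha,r)\ge c\kappa\,(1/q_*+1/(rq_*^2))$.
\end{theorem}

For constant $\beta$, labeling therefore succeeds once $L\cdot\min(L,r)\cdot\sum_ks_k^4$ exceeds a polylogarithmic factor. The corresponding condition on the top singular value alone can be more demanding by a factor equal to the rank.

\begin{proof}[Proof of the upper bound]
Put $\ell=\ln(e/(\beta q_*))$. Since $\gamma_x\ge\|H_\infty(x,\cdot)\|_2\ge\beta q_*$, we have $\ln(1/\gamma_x)\le\ell$. Call $x$ \emph{easy} if $\gamma_x^2>b=r\beta^2q_*^2/(16\ell)$, and \emph{hard} otherwise.

A set $S'$ of easy tasks has $\|H_r\|_{2,S'}\ge b$ by \eqref{eq:mean}. A hard task has $\|H_r(x,\cdot)\|_2\ge\beta q_*/2$ by Lemma \ref{lem:quiz}. The pointwise square $H_r^2$ is positive semidefinite. So for a set $S'$ of hard tasks, the Cauchy--Schwarz inequality gives
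\[
\frac{\beta^2q_*^2}4\le\frac1{|S'|}\int_{S'}\int_0^1H_r^2\le\|H_r\|_{2,S'}\,\|H_r\|_2\le q_*\|H_r\|_{2,S'}.
\]
Every $S$ is at least half easy or at least half hard. Hence $\|H_r\|_{k,S}\ge\frac12\min(b,\beta^2q_*/4)$ for all $k\ge2$. Apply Theorem \ref{thm:main}(a) with error $\alpha/12$.
\end{proof}

The converse is proved in the appendix.

\medskip\noindent{\bf Bounds with respect to the rank.}
Let $\mathcal F(d,q)$ be the class of skill graphons whose rows span a space of dimension at most $d$ and satisfy $\int f(x,y)^2dy\ge q$ for every $x$. No balance, incoherence or eigenvalue condition is imposed. Define
\[
R(r)=\min\left\{\frac\kappa{q^2},\ \ \frac{\kappa+\sqrt{d\kappa}}q+\frac1{q^2}\ln\Big(1+\frac d{\alpha r}\Big)\right\}.
\]

\begin{theorem}\label{thm:rank}
For all $d\ge2$, $q\le1/8$ and $r\ge1$,
\[
c\,R(r)\le\sup_{f\in\mathcal F(d,q)}\Ln(\alpha,r)\le\sup_{f\in\mathcal F(d,q)}\Lt(\alpha,r)\le C\,R\Big(\frac r{\ln(e/q)}\Big).
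\]
\end{theorem}

The first term of $R$ is the worst-case cost of majority voting. In the second, $\kappa/q$ is the cost of the oracle, $\sqrt{d\kappa}/q$ is the price of unknown task types, and the logarithm is the price of a bounded load. At constant error, a load of order $\sqrt d\,\ln(e/q)/q$ is as good in the worst case as an unlimited one. The proof is in the appendix.

\section{Conclusion}

For crowds that are never worse than random, the trade-off between error, budget and load is determined up to constants by the $K_{2,k}$ densities of a quizzed graphon. Comparing the quiz of length $r$ with the empty quiz shows when majority voting can be beaten. The case $k=2$ extends the collective quality of \cite{KOS} to every rank.

Several questions remain. We do not know when the boundary can be reached with polynomially many tasks and in polynomial time. At finite load, the best non-adaptive budget for a given graphon lies between cases (a) and (b) of Theorem \ref{thm:main}, and we have no formula for it. We also do not know whether the logarithms in Theorems \ref{thm:c4} and \ref{thm:rank} can be reduced.

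\appendix

\section{Proving the Minimax Bounds}

\noindent{\bf Proof of Theorem \ref{thm:rank}: upper bound.}
Since $\gamma_x\ge q$, majority voting has risk at most $\alpha$ with load $1$ and budget $\lceil2\kappa/q^2\rceil$. This gives the first term of $R$. It also settles $r=1$, because $\ln(1+d/\alpha)\ge\kappa$.

Put $\ell=\ln(e/q)$. Replacing $\alpha$ by $\alpha/12$ and $r\ge2$ by $\lfloor r/2\rfloor$ changes $R$ by at most a constant factor. By Theorem \ref{thm:main}(a), it suffices to prove
\begin{equation}\label{eq:goal}
Q(H_r,\alpha)\le C\,\frac{\kappa+\sqrt{d\kappa}}q+\frac C{q^2}\ln\Big(1+\frac{d\ell}{\alpha r}\Big).
\end{equation}
A Gram kernel $G$ of vectors in a space of dimension $D$ satisfies
\begin{equation}\label{eq:trace}
\E_SG(x,x)\le\sqrt D\,\|G\|_{2,S},
\end{equation}
by the Cauchy--Schwarz inequality for its eigenvalues. Both $H_r$ and $\Delta=H_\infty-H_r$ are Gram kernels of linear images of the rows of $f$, so $D\le d$ for them.

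Fix $S$ with $|S|=\delta\ge\alpha$. Put $b=q^2r\delta/(128d\ell)$ and $S'=\{x\in S:\gamma_x^2\le b\}$.

Suppose first that $|S'|\ge\delta/2$. Lemma \ref{lem:quiz} gives
\[
\|\Delta\|_{2,S'}^2\le\frac{8b\ell}{r\delta}=\frac{q^2}{16d}.
\]
By \eqref{eq:trace}, $\E_{S'}H_r(x,x)\ge q-q/4$. We now follow Welch \cite{Welch}. For an integer $i\ge1$, the pointwise power $H_r^i$ is a Gram kernel in dimension $\binom{d+i-1}i\le(e(d+i)/i)^i$. By \eqref{eq:trace} and Jensen's inequality,
\[
\|H_r\|_{2i,S}\ge\frac12\|H_r\|_{2i,S'}\ge\frac{3q}8\sqrt{\frac i{e(d+i)}}.
\]
Take $k=2i$ with $i=\lceil\ln(e/\alpha)\rceil$. Then $k/\|H_r\|_{k,S}$ is bounded by the first term of \eqref{eq:goal}.

Suppose instead that $|S'|<\delta/2$. Then \eqref{eq:mean} gives $\|H_r\|_{1,S}\ge\max(q^2,b/4)$. With $k=\lceil\ln(e\delta/\alpha)\rceil$ and $A=d\ell/r$, we get
\[
\frac k{\|H_r\|_{k,S}}\le\frac C{q^2}\,\ln\Big(\frac{e\delta}\alpha\Big)\min\Big(1,\frac A\delta\Big).
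\]
Over $\delta\ge\alpha$, the right side is largest at $\delta=\max(\alpha,A)$. There it is at most $Cq^{-2}\ln(1+A/\alpha)$. This proves \eqref{eq:goal}. \qed

\medskip\noindent{\bf A graphon whose tasks are hard to recognize.}
This construction adapts the sparse priors used in signal detection \cite{IS,Baraud}. All graphons below satisfy $f\le1/2$, so we take $\rho=3/5$. Then \eqref{eq:lb} shows that the risk is at least $\Phi(H_\infty,7L)/8$.

Let $j=\lfloor\kappa/4\rfloor\ge1$, and suppose first that $d\ge j$. Put
\[
B=\Big\lfloor\min\Big(\sqrt{d/j},\ \frac1{4q}\Big)\Big\rfloor,\qquad s=jB .
\]
There are $s$ groups of $B$ specialties, so $sB\le d$ specialties in total. A worker has one uniformly random specialty. A task draws one specialty from each group, uniformly and independently. Set $f=\sqrt{qB}$ if the worker's specialty is one of the task's, and $f=0$ otherwise. Then $f\in\mathcal F(d,q)$.

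For two random tasks, $H_\infty$ is $q/s$ times a Binomial$(s,1/B)$ variable. Hence
\[
\E_{[0,1]}\,e^{(s/q)H_\infty}=\Big(1+\frac{e-1}B\Big)^s\le e^{2j}\le\alpha^{-1/2}.
\]
If $7L\le s/q$, the risk is therefore at least $\sqrt\alpha/8>\alpha$.

If $d<j$, use the constant graphon $f=\sqrt q$, for which $\Phi(H_\infty,\lambda)=e^{-\lambda q}$. In both cases we obtain
\begin{equation}\label{eq:lb1}
\sup_{f\in\mathcal F(d,q)}\Ln(\alpha,r)\ge c\min\Big\{\frac\kappa{q^2},\ \frac{\kappa+\sqrt{d\kappa}}q\Big\}.
\end{equation}

\medskip\noindent{\bf A graphon whose workers are hard to recognize.}
Take $D$ topics, each containing a fraction $\delta/D$ of the tasks, where $\delta\le1$. On the remaining tasks set $f=1/2$. Put $\bar n=r\delta/D$, and let $\mu^2$ be the point of $[2q,1/4]$ nearest to $1/\bar n$. A worker is an expert on each topic independently with probability $p=q/\mu^2\le1/2$. Set $f=\mu$ if she is an expert on the task's topic, and $f=0$ otherwise. Then $f\in\mathcal F(D+1,q)$.

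Fix a topic, and let $h$ be the constant value of $H_r$ on pairs of tasks in it. We claim that
\begin{equation}\label{eq:h}
h\le\min\big\{q,\ 6q^2\max(4,\bar n)\big\}.
\end{equation}
Jensen's inequality gives $h\le q$. This proves the claim if $\bar n>1/(2q)$. Otherwise $\mu^2=1/\max(4,\bar n)$. Suppose the quiz has $N$ questions on the topic. Let $P_1$ and $P_0$ be the laws of their marks for an expert and a non-expert. The posterior probability of being an expert has second moment
\[
\sum_z\frac{p^2P_1(z)^2}{pP_1(z)+(1-p)P_0(z)}\le2p^2(1+\mu^2)^N.
\]
Since $N$ is Binomial$(r,\delta/D)$, we get $h\le2p^2\mu^2e^{\bar n\mu^2}\le2eq^2/\mu^2$. This proves \eqref{eq:h}.

Now take any non-adaptive design, which may contain four-cycles, and a task with at most $2L$ workers. Reveal the other tasks and extend the quizzes as in the proof of Theorem \ref{thm:main}. Conditionally on the quizzes, apply Proposition \ref{prop:lower} with $S$ equal to a topic. The error on that topic is at least $\frac\delta{4D}\exp(-4\sum_jh_j)$, where $h_j$ is the value of $H^{(j)}$ on the topic.

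The quizzes may be dependent, but each is uniform on $[0,1]^r$, so $\E h_j=h$. Apply Jensen's inequality and sum over the topics. The risk is at least $\frac\delta8e^{-8Lh}$, and therefore
\begin{equation}\label{eq:lb2}
\Ln(\alpha,r)\ge\frac{\ln(\delta/(8\alpha))}{8h}.
\end{equation}

\medskip\noindent{\bf Proof of Theorem \ref{thm:c4}: converse.}
Take $D=\delta=1$ and $q=q_*$. Then $H_\infty$ is the constant $q_*$, so $f$ is $1$-balanced. We have $\bar n=r$ and $\ln(1/(8\alpha))\ge\kappa/2$. The bound follows from \eqref{eq:h} and \eqref{eq:lb2}. \qed

\medskip\noindent{\bf Proof of Theorem \ref{thm:rank}: lower bound.}
Take $D=d-1\ge d/2$, and let $\delta$ be the point of $[24\alpha,1]$ nearest to $d/r$. By \eqref{eq:h} and \eqref{eq:lb2},
\[
\Ln(\alpha,r)\ge\frac{c\,\ln(\delta/(8\alpha))}{q^2\max(1,r\delta/d)}.
\]
If $d/r\le24\alpha$, this is at least $cd/(\alpha rq^2)$. If $24\alpha<d/r\le1$, it is at least $cq^{-2}\ln(1+d/(\alpha r))$. If $d/r>1$, it is at least $c\kappa/q^2$. In all three cases,
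\[
\Ln(\alpha,r)\ge c\min\Big\{\frac\kappa{q^2},\ \frac1{q^2}\ln\Big(1+\frac d{\alpha r}\Big)\Big\}.
\]
Combine this with \eqref{eq:lb1}, using $\min(u,v+w)\le\min(u,v)+\min(u,w)$. \qed

\end{document}
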